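# The shape of a generic orientation-selective receptive field is identifiable from its frequency-adapted orientation selectivity curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much of a visual receptive field is determined by its orientation selectivity curve, when the frequency of the probing sine wave is optimized at each orientation. The receptive fields are arbitrary compactly supported weight patterns, optionally smoothed by an affine Gaussian kernel. "Almost every" refers to Gaussian random perturbations of the weights over a convex region, of finite smoothness and arbitrarily small amplitude. The curve is assumed to be known exactly on some interval where it is not constant.

We prove that the curve then determines almost every linear receptive field, up to position, size, gain, polarity and a half-turn. This holds (i) among all fields that satisfy the same explicit genericity conditions, even if the output is raised to an unknown power, and (ii) among all fields whose weight pattern is less than twice as wide in some direction, after the optimal frequencies have been matched. The elongation of the Gaussian kernel is determined without either restriction.

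For energy models of complex cells, the same statements hold for the energy spectrum, and the factor two is optimal. Probing at finitely many fixed frequencies never determines the field. For the non-generic affine Gaussian derivative and affine Gabor models, we give an explicit inversion formula. No stability rate is claimed.

**Keywords** Receptive field · Orientation selectivity · Inverse problem · Elongation · Simple cell · Complex cell

## 1 Introduction

A neuron in the primary visual cortex can be described by its receptive field, which is a function of two variables, or by its orientation selectivity curve, which is a function of one. Theories of early vision make predictions about the former, while the latter is much easier to record. It is therefore important to know what can be inferred about the field from the curve.

Lindeberg (2023) computed the curves of idealized receptive fields, for a probing method in which the frequency of the sine wave is optimized anew at each orientation. For affine Gaussian derivatives of order $m=1,2$ and scale parameter ratio $\kappa$, the result is

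$$r(\theta)\propto\left(\frac{|\cos\theta|}{\sqrt{\cos^2\theta+\kappa^2\sin^2\theta}}\right)^{m}.$$

He also found that, for Gabor functions, a second parameter strongly affects the sharpness of the curve. Conclusions about the shape of a receptive field thus appear to depend on the choice of a low-dimensional model. Without such a model, one would expect a function of one variable to say little about a function of two.

The purpose of this article is to show that, for this probing method, that expectation is wrong. We consider arbitrary compactly supported weight patterns, with or without affine Gaussian smoothing. We single out a class of *regular* cells, to which every cell belongs with probability one after an arbitrarily small random perturbation of finite smoothness (Theorem 1). If the curve of a regular cell is known on an interval where it is not constant, then the following holds (Theorem 2):

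- Every cell with the same curve has the same optimal frequencies and the same Gaussian kernel, up to a common change of size.
- Every such cell either has the same energy spectrum, or has a weight pattern that is at least twice as wide in every direction. The latter cannot happen if it is regular too.
- For simple cells, the energy spectrum determines the receptive field up to position, polarity and a half-turn.

Thus, a regular orientation-selective simple cell is the unique most compact explanation of its own curve, when size is measured in optimal wavelengths. The number, shapes and relative signs of its subregions are all encoded in the curve.

### 1.1 Structure of this article

Section 2 reviews related work, and Section 3 defines the models. Section 4 derives the main result. Section 5 inverts the curves of the affine Gaussian derivative and affine Gabor models explicitly. Section 6 shows that the width condition and the adaptation of the frequency are both needed, and treats noisy measurements. Section 7 discusses the limitations. Three technical proofs are given in the Appendix.

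## 2 Related work

Receptive fields of simple cells have been reconstructed from rich stimulus ensembles by Jones and Palmer (1987), DeAngelis *et al.* (1995) and Ringach (2004). Gardner *et al.* (1999) and Lampl *et al.* (2001) compared measured orientation selectivity with predictions from measured fields, the former with emphasis on the expansive output non-linearity.

The opposite inference is made by Lindeberg (2024, 2026). He combines the formulas in Lindeberg (2023) with recordings by Nauhaus *et al.* (2008) and Goris *et al.* (2015), to support a variability in elongation that his normative theory predicts. That inference takes place within a parametric family. We know of no earlier uniqueness theorem for orientation selectivity curves outside such families.

Recovering a function from the modulus of its Fourier transform over the *whole* plane is the phase retrieval problem. Its relation to irreducibility, which we use in Section 4.7, is classical (Hayes 1982; Grohs *et al.* 2020). Here, only one value of the modulus is given on each ray, and the point where it is attained is unknown.

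Geometrically, the curve is a silhouette of the graph of the spectrum. That a smooth algebraic surface is determined by one generic silhouette was shown by d'Almeida (1992) and Forsyth (1993); see also Kulikov (1999) and Gallet *et al.* (2018). We follow their plan of first recovering the contour and then the surface. Their arguments rely on a finite degree, whereas our contour is transcendental.

Demailly (1979) proved that holomorphic functions of polynomial growth on the curve $e^x+e^y=1$ are polynomials, and Berndtsson (1983) obtained related results for zero sets of Fourier transforms. Our Lemma 1 is a variant of this principle. Its proof uses the interpolation technique of Berenstein and Taylor (1980).

## 3 Receptive field models with arbitrary weight patterns

### 3.1 Models of simple and complex cells

We write $\hat\mu(\xi)=\int\mu(x)e^{-ix\cdot\xi}\,dx$. For a symmetric positive semi-definite $2\times2$ matrix $\Sigma$, let $Q(\xi)=\xi^T\Sigma\,\xi$, and let $g_\Sigma$ be the Gaussian with Fourier transform $e^{-Q/2}$.

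A *cell* consists of such a matrix and finitely many real, compactly supported distributions $\mu_1,\dots,\mu_J$ on $\mathbb R^2$, called the *weights*, such that the receptive fields

$$T_j=g_\Sigma*\mu_j$$

are integrable. The cell is *simple* if $J=1$. The case $\Sigma=0$ comprises all integrable fields of compact support. Derivatives of a point mass give the affine Gaussian derivatives. For $\Sigma>0$, the elongation $\kappa$ is the square root of the ratio between the eigenvalues of $\Sigma$.

The *energy spectrum* of the cell is the even entire function

$$P=q\,e^{-Q},\qquad q(\xi)=\sum_j\hat\mu_j(\xi)\,\hat\mu_j(-\xi),\qquad \xi\in\mathbb C^2 .$$

For real $\xi$, it equals $\sum_j|\hat T_j(\xi)|^2$. For a simple cell, $\sqrt{P(\xi)}$ is the amplitude of the response to $\sin(\xi\cdot x+\beta)$. For $J\ge2$, $P/2$ is the response of an energy model of a complex cell (Adelson and Bergen 1985), averaged over the phase $\beta$.

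### 3.2 Orientation selectivity curves

With $e_\theta=(\cos\theta,\sin\theta)$, the frequency-adapted *orientation selectivity curve* is

$$r(\theta)=\max_{\omega\ge0}\sqrt{P(\omega e_\theta)} .$$

Since $P$ tends to zero at infinity in $\mathbb R^2$, the maximum is attained and $r$ is continuous. The maximizers are the *optimal frequencies*. They are not assumed to be recorded.

The *width* $w(\theta)$ of a cell is the largest of the widths of the supports of the $\mu_j$ in the direction $e_\theta$. A *rescaling* replaces every $T_j(x)$ by $c\,T_j(x/\lambda)$, with $c,\lambda>0$. It multiplies $r$ by a constant, and replaces $P(\xi)$ by a multiple of $P(\lambda\xi)$. The substitutions $T(x)\mapsto\pm T(\pm x+x_0)$ leave $P$ unchanged. None of these ambiguities can be resolved from a normalized curve.

### 3.3 Regular cells

The notation $u\lesssim v$ means that $u\le C(1+|\xi|)^Nv$ for some constants $C$ and $N$. A *convex body* is a compact convex set $K\subset\mathbb R^2$ with interior points. For any compact convex $K$, we put

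$$h_K(\xi)=\max_{x\in K}\,x\cdot\operatorname{Im}\xi .$$

By the Paley–Wiener–Schwartz theorem, an entire function is the Fourier transform of a distribution supported in $K$ if and only if its modulus is $\lesssim e^{h_K}$.

Unless otherwise stated, a *line* is a complex line through the origin of $\mathbb C^2$. It is *non-real* if it is spanned by $(1,t)$ with $t\notin\mathbb R$. We use the vector fields

$$E=\xi_1\partial_1+\xi_2\partial_2,\qquad D=\xi_1\partial_2 ,$$

which equal $\omega\partial_\omega$ and $\partial_t$ in the coordinates $\xi=\omega(1,t)$. The optimal frequency vectors lie on the complex curve

$$\Gamma=\{F=0\},\qquad F=e^{Q}EP=Eq-2Qq .$$

If the weights are supported in $K$, and $L=K-K$, then $|q|,|F|\lesssim e^{h_L}$.

**Definition.** A cell is *regular* if its weights are supported in a convex body $K$ for which the following conditions hold.

- **(R1)** $|\hat\mu_1|+|\nabla\hat\mu_1|\gtrsim e^{h_K}$ for large $|\xi|$.
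- **(R2)** $|F|+|\nabla F|\gtrsim e^{h_L}$ for large $|\xi|$.
- **(R3)** $|F|+|EF|+|E^2F|\gtrsim e^{h_L}$ for large $|\xi|$.
- **(R4)** For almost every line $\ell$, we have $|q|\gtrsim e^{h_L}$ on $\Gamma\cap\ell\setminus\{0\}$, and the value of $DP/P$ determines a point of this set up to sign.

By (R1), the width of a regular cell is the width of $K$.

We say that a centred Gaussian random element $X$ of real $L^2(K)$ has *finite smoothness* if, for some $C$ and $k$,

$$\Big(\int\varphi\psi\Big)^2\le C\,\|\varphi\|_{C^k}^2\;\mathbb E\Big(\int X\psi\Big)^2 \tag{1}$$

for all $\varphi\in C_c^\infty(\operatorname{int}K)$ and $\psi\in L^2(K)$. An example is the restriction to $K$ of a real Fourier series on a surrounding square, with independent Gaussian coefficients of standard deviations $\varepsilon(1+|n|)^{-s}$, for any $\varepsilon>0$ and $s>1$. There, (1) follows from the Cauchy–Schwarz inequality.

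**Theorem 1.** *Take any cell with weights supported in a convex body $K$. Add to its weights independent Gaussian random elements of $L^2(K)$ of finite smoothness. The resulting cell is regular with probability one.*

The proof is given in Appendix A.3.

## 4 Determination of regular cells from their orientation selectivity curves

### 4.1 Modelling scenario

Consider a regular cell whose curve $r$ is not constant on an open interval $I$. Consider also a second, arbitrary cell, whose quantities carry a tilde, and assume that

$$\tilde r=c\,r^{\gamma}\quad\text{on } I,\qquad c,\gamma>0. \tag{2}$$

The exponent $\gamma$ allows for unknown power-law output non-linearities. After a change of gain, we may take $c=1$.

The main difficulty is that the two cells could attain their maxima at unrelated frequencies. We will continue the ratio of these frequencies to a many-valued function on $\Gamma$, and show that this function is constant. The outcome is stated in Section 4.8, which can be read first.

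### 4.2 Two tools from complex analysis

**Lemma 1.** *Let $L$ be a convex body. Let $F$ be entire on $\mathbb C^2$, with $|F|\lesssim e^{h_L}$ everywhere and $|F|+|\nabla F|\gtrsim e^{h_L}$ for large $|\xi|$. Put $\Gamma=\{F=0\}$ and $\Gamma^*=\Gamma\cap\{\nabla F\ne0\}$. Then $\Gamma\setminus\Gamma^*$ is finite and $\Gamma^*$ is connected. Every holomorphic function $f$ on $\Gamma^*$ with $|f|\lesssim1$ is the restriction of a polynomial.*

In particular, $\Gamma$ is irreducible, and $F$ divides every entire function that vanishes on $\Gamma$.

**Lemma 2.** *Let $U$ be a disc, and let $\mathcal C$ be a closed analytic curve in $U\times\mathbb C$ on which $|z|\ge c>0$. Suppose that, for all $\zeta\in U$ and $R\ge1$, there are at most $CR$ points $(\zeta,z)\in\mathcal C$ with $|z|\le R$, counted with multiplicity. Then $\sum_{(\zeta,z)\in\mathcal C}z^{-k}$ is holomorphic in $\zeta$ for each integer $k\ge2$.*

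These lemmas are proved in Appendices A.1 and A.2.

We also record a consequence of (R3). On every line $\ell$, the function $F$ is even and of order exactly $1$, and its distant zeros are at most double. As a function of the squared coordinate, it has order $1/2$. Hadamard's factorization theorem therefore gives

$$\sum_{\xi\in\Gamma\cap\ell\setminus\{0\}}|\xi|^{-b}=\infty\qquad\text{for every } b<1 . \tag{3}$$

Thus, every line meets $\Gamma$ in an infinite discrete set.

### 4.3 The optimal frequencies

**Step I: Counting critical points of the second cell.** The function $\tilde F$ is of exponential type. It is not identically zero, since $\tilde P$ is not constant. Divide it by all the linear forms that divide it, with multiplicity, and call the quotient $G$.

Then $G$ vanishes identically on no line. By compactness, $\max_{|\omega|\le1}|G(\omega e)|$ is bounded below over all unit vectors $e\in\mathbb C^2$. Jensen's formula gives, with multiplicities and uniformly in $e$,

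$$\#\{\omega:\ G(\omega e)=0,\ |\omega|\le R\}\le C(1+R). \tag{4}$$

Let $G_d$ be the lowest homogeneous part of $G$, of degree $d\ge0$. Since $\omega^{-d}G(\omega e)=G_d(e)+O(|\omega|)$ for $|\omega|\le1$, every non-zero root satisfies

$$|\omega|\ge c\,|G_d(e)| . \tag{5}$$

**Step II: Continuation of the frequency ratio.** We have $r^2\ge P(0)$ and $\tilde r^2\ge\tilde P(0)$ everywhere. Since $r$ is not constant on $I$, both inequalities are strict on some compact subinterval where $\cos\theta\neq0$. There, the optimal frequencies of both cells stay in a compact subset of $(0,\infty)$. Hence $r^2$ and $\tilde r^2$ are Lipschitz functions of $t=\tan\theta$.

At a point of differentiability, $d(r^2)/dt=DP(\xi)$ for any optimal frequency vector $\xi=\omega(1,t)$. This is because $r^2-P(\omega,\omega t)$, with $\omega$ fixed, has a minimum there as a function of $t$. Write an optimal frequency vector of the second cell as $z\xi$, with $z>0$. Logarithmic differentiation of (2) gives, for uncountably many orientations,

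$$G(z\xi)=0,\qquad P(\xi)\,(D\tilde P)(z\xi)=\gamma\,\tilde P(z\xi)\,(DP)(\xi). \tag{6}$$

These equations define an analytic subset of the surface $\Gamma^*\times\mathbb C$. Its fibres over $\Gamma^*$ are discrete by (4); note that $0\notin\Gamma^*$, since $F$ is even. It has countably many irreducible components. One of them is therefore a curve $\mathcal C$ that contains uncountably many of the real points just found. At those points,

$$z>0,\qquad \tilde P(z\xi)=P(\xi)^\gamma>0 . \tag{7}$$

In particular, $z$ and $\tilde P(z\xi)$ have only countably many zeros on $\mathcal C$.

Let $Z(\xi)$ be the fibre of $\mathcal C$ over $\xi$, with multiplicities. These are at most the multiplicities of the roots of $z\mapsto z^{-d}G(z\xi)$. Hence $0\notin Z(\xi)$ if $G_d(\xi)\ne0$.

Call a line $\ell$ *good* if

- it satisfies (R4), and $G_d$ does not vanish identically on it;
- $\Gamma\cap\ell\setminus\{0\}\subset\Gamma^*$;
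- $\tilde P(z\xi)\ne0$ whenever $\xi\in\Gamma^*\cap\ell$ and $z\in Z(\xi)$.

Almost every line is good. On a good line, the point $z\xi$ determines $(DP/P)(\xi)$ by (6), and hence determines $\xi$ up to sign by (R4). For every function $\psi\ge0$, we thus have

$$\sum_{\xi\in\Gamma^*\cap\ell}\ \sum_{z\in Z(\xi)}\psi(|z\xi|)\ \le\ 2\sum_{\eta\in\ell\setminus\{0\},\ G(\eta)=0}\psi(|\eta|), \tag{8}$$

where the roots $\eta$ are counted with multiplicity.

**Step III: The power sums are rational.** For $k\ge2$, define

$$p_k(\xi)=\sum_{z\in Z(\xi)}z^{-k}.$$

By (4), (5) and Lemma 2, this function is holomorphic on $\Gamma^*\setminus\{G_d=0\}$, and

$$|p_k(\xi)|\le C\,|\xi|^k\,|G_d(\xi/|\xi|)|^{-k}.$$

So $G_d^kp_k$ extends holomorphically to $\Gamma^*$, with polynomial growth. By Lemma 1, $p_k=A/B$ for coprime polynomials $A$ and $B$, where $B$ divides $G_d^k$.

**Step IV: The power sums are polynomials.** Suppose that $B$ is not constant. Then it vanishes on a line $\ell_0$, on which $A$ has only finitely many zeros. By (3), $p_k$ has infinitely many poles on $\Gamma^*\cap\ell_0$.

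Fix $n$ of these poles. By Hurwitz's theorem, a good line sufficiently close to $\ell_0$ contains $n$ distinct points of $\Gamma^*$ near them, at which $|p_k|$ is as large as we please. By (4), the terms with $|z\xi|>1$ contribute at most $C|\xi|^k$ to $p_k(\xi)$. Each of the $n$ points therefore has some $z\in Z(\xi)$ with $|z\xi|\le1$. For large $n$, this contradicts (8) and (4). Hence $p_k$ is a polynomial.

**Step V: The power sums are constant.** Suppose that $p_k$ has degree $m\ge1$, and choose a good line $\ell$ on which it has that degree. For $1<b\le k$, we have $|p_k(\xi)|^{b/k}\le\sum_{z\in Z(\xi)}|z|^{-b}$. Then (8) and (4) give

$$\sum_{\xi\in\Gamma^*\cap\ell}|\xi|^{-b}\,|p_k(\xi)|^{b/k}<\infty .$$

The distant terms are comparable to $|\xi|^{-b(1-m/k)}$. For $b$ close to $1$, this contradicts (3). Hence every $p_k$ is constant.

For $G_d(\xi)\neq0$, the function

$$s\mapsto\sum_{z\in Z(\xi)}\frac{(s/z)^2}{1-s/z}$$

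is meromorphic in $\mathbb C$, with poles exactly at the points of $Z(\xi)$. Its Taylor series is $\sum_{k\ge2}p_ks^k$. So $Z(\xi)$ does not depend on $\xi$, and $z$ takes only countably many values on $\mathcal C$. Since $\mathcal C$ is irreducible and $\Gamma^*$ is connected, $\mathcal C=\Gamma^*\times\{\lambda\}$, where $\lambda>0$ by (7).

From now on, rescale the second cell so that $\lambda=1$, keeping $c=1$. By (6), we have on $\Gamma$

$$E\tilde P=EP=0,\qquad P\,D\tilde P=\gamma\,\tilde P\,DP . \tag{9}$$

Thus $\log|\tilde P|-\gamma\log|P|$ is constant on the connected set $\Gamma^*\setminus\{\xi_1P\tilde P=0\}$. By (7) and continuity,

$$|\tilde P|=|P|^\gamma\quad\text{on }\Gamma . \tag{10}$$

Together with (2), this shows that every optimal frequency of the first cell at $\theta\in I$ is also optimal for the second cell.

### 4.4 The covariance matrix

Put $\Delta=\tilde Q-\gamma Q$. By (10), $|\tilde q|=|q|^\gamma e^{\operatorname{Re}\Delta}$ on $\Gamma$. Since $\tilde q$ is of exponential type, every line $\ell$ that satisfies (R4) has

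$$\operatorname{Re}\Delta(\xi)\le C(1+|\xi|)\quad\text{on }\Gamma\cap\ell . \tag{11}$$

Suppose that $\Delta\ne0$. Take a real $y\ne0$ with $\Delta(y)<\sup_{\mathbb R^2}\Delta$. Choose a real $x$, linearly independent of $y$, such that

$$\operatorname{Re}\Delta(x+iy)=\Delta(x)-\Delta(y)>0 .$$

There are then a small disc $U$ around $1$ in $\mathbb C$ and a vector $e$ close to $x+iy$ with three properties. The line $\mathbb Ce$ is non-real and satisfies (R4). We have $\operatorname{Re}\Delta(\omega e)\ge\delta>0$ for $\omega\in U$. The image of $U$ under the real-linear isomorphism $\omega\mapsto\operatorname{Im}(\omega e)$ contains $y$.

By (11), $F(R\omega e)$ has no zero in $U$ for large $R$. Hence

$$u_R(\omega)=R^{-1}\log|F(R\omega e)|$$

is harmonic in $U$, and $u_R(\omega)\le h_L(\omega e)+o(1)$. By (R3) and Cauchy's estimates, every disc of radius $1/R$ in $U$ contains a point where $u_R(\omega)\ge h_L(\omega e)-o(1)$. Harnack's inequality makes the $u_R$ locally equicontinuous, so they converge locally uniformly to $h_L(\omega e)$.

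This limit is both harmonic and convex, and therefore affine. So the support function of $L$ is linear near $y$. The admissible vectors $y$ include an open half-plane. The support function is then linear on the closure of that half-plane, so that $L$ has zero width along its boundary. This is impossible for a convex body. We conclude that

$$\tilde\Sigma=\gamma\,\Sigma,\qquad |\tilde q|=|q|^\gamma\ \text{ on }\Gamma . \tag{12}$$

### 4.5 The energy spectrum

Assume here that $\gamma=1$. By (9) and (7), both $W=\tilde P-P$ and $EW$ vanish on $\Gamma$. Write $W=FH$. Then $(EF)H=0$ on $\Gamma$. The function $EF$ does not vanish identically on $\Gamma$, since $\Gamma$ would otherwise contain a line. Hence $H=0$ on $\Gamma$, and by (12),

$$F^2\ \text{ divides }\ \tilde q-q . \tag{13}$$

We use the following theorem (Titchmarsh 1926; Levin 1996, Lecture 17). If the support of a non-zero distribution on $\mathbb R$ has a convex hull of finite length $2a$, then its Fourier transform has $(2a/\pi+o(1))R$ zeros in $|\omega|\le R$.

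By (R3), the function $\omega\mapsto F(\omega e_\theta)$ has $a=w(\theta)$. The function $(\tilde q-q)(\omega e_\theta)$ either vanishes identically or has $a\le\max(w(\theta),\tilde w(\theta))$. By (13), it must vanish identically whenever $\tilde w(\theta)<2w(\theta)$.

If this inequality holds for one $\theta$, it holds on an interval. Then $\tilde q-q$ vanishes on an open subset of $\mathbb R^2$, and $\tilde P=P$.

### 4.6 The exponent of the output non-linearity

Let $\gamma$ be arbitrary again, and assume that the second cell is regular too. By (9), $\Gamma\subset\tilde\Gamma$, and by Lemma 1 the two curves are equal. So $\tilde F/F$ is entire and has no zeros. By Hadamard's theorem on lines, it is the exponential of an affine function. Being even, it is constant. Condition (R2) then gives $\tilde L=L$.

Choose a non-real line that satisfies (R4) for both cells. On it, $h_L(\xi)\ge c|\xi|$. At its infinitely many points on $\Gamma$, both $\log|q|$ and $\log|\tilde q|$ equal $h_L+O(\log|\xi|)$ as $\xi\to\infty$. Now (12) forces $\gamma=1$. Since $\tilde w=w$, Section 4.5 gives $\tilde P=P$.

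### 4.7 The receptive field of a simple cell

Assume that both cells are simple and that $\tilde P=P$. Then $\gamma=1$ by (2), and $\tilde\Sigma=\Sigma$ by (12). The Fourier transforms $a$ and $\tilde a$ of the two weights satisfy

$$\tilde a(\xi)\,\tilde a(-\xi)=a(\xi)\,a(-\xi).$$

By (R1) and Lemma 1, $a$ divides one of the factors on the left. After a half-turn if necessary, $\tilde a=au$ with $u(\xi)u(-\xi)=1$. As before, $u$ is the exponential of an affine function. Since $|u|=1$ on $\mathbb R^2$ and $u(0)^2=1$, we obtain $u=\pm e^{ix_0\cdot\xi}$ with $x_0$ real.

### 4.8 Resulting uniqueness theorem

We have proved the following.

**Theorem 2.** *Let a regular cell have an orientation selectivity curve $r$ that is not constant on an open interval $I$. Let any second cell satisfy $\tilde r=c\,r^\gamma$ on $I$, with $c,\gamma>0$. After a rescaling of the second cell, the following statements hold.*

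1. *We have $\tilde\Sigma=\gamma\Sigma$. For $\theta\in I$, every optimal frequency of the first cell is optimal for the second.*
2. *If $\gamma=1$, then either $\tilde P=P$, or $\tilde w(\theta)\ge2w(\theta)$ for every $\theta$.*
3. *If the second cell is regular, for any convex body and any number of weights, then $\gamma=1$ and $\tilde P=P$.*
4. *If $\tilde P=P$ and both cells are simple, then $\tilde T(x)=\pm T(\pm x+x_0)$ for some $x_0\in\mathbb R^2$ and some choice of the two signs.*

For $\Sigma>0$, the first statement shows that the elongation $\kappa$ and the principal axes of the Gaussian kernel are determined among all cells.

## 5 Explicit inversion for the affine Gaussian derivative and affine Gabor models

The idealized models are too symmetric to be regular, and need a separate argument. Both have the form

$$T(x_1,x_2)=f(x_1)\,g(x_2;\sigma_2),$$

where $g$ is a one-dimensional Gaussian with standard deviation $\sigma_2>0$. Let $f$ be any real profile with $\int|f(x)|e^{\delta|x|}dx<\infty$ for some $\delta>0$. Put $\tau=\tan^2\theta$ and $\phi(u)=\log|\hat f(\sqrt u/\sigma_2)|^2$. Then

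$$\Lambda(\tau):=\log r^2=\max_{u\ge0}\,\big(\phi(u)-\tau u\big).$$

Thus, $\Lambda$ is a Legendre transform of the spatial frequency tuning. It is convex, and wherever it is differentiable, the maximizer satisfies

$$u=-\Lambda'(\tau),\qquad \phi(u)=\Lambda(\tau)-\tau\Lambda'(\tau). \tag{14}$$

If $r$ is not constant on $I$, then $u>0$ on a subinterval. There $\phi'(u)=\tau$, so different values of $\tau$ give different values of $u$. Hence (14) gives $\phi$ at uncountably many points. Since $|\hat f|^2$ is real-analytic, the curve on $I$ determines all of $\phi$. An unknown gain only adds a constant.

For an affine Gaussian derivative of order $m\ge1$, with $\kappa=\sigma_2/\sigma_1$,

$$\phi(u)=-u/\kappa^2+m\log u+\text{const}.$$

For an even affine Gabor function with carrier frequency $\nu>0$,

$$\phi(u)=-u/\kappa^2+2\log\cosh\big(\sigma_1\nu\sqrt u/\kappa\big)+\text{const},$$

and the odd one has $\sinh$ in place of $\cosh$.

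A non-constant curve of the linear response therefore identifies which of these models is present. It also determines $\kappa$, together with $m$ or $\sigma_1\nu$. Both Gabor parameters affect the sharpness of the tuning, as Lindeberg (2023) observed at a fixed frequency, but the full frequency-adapted curve separates them.

## 6 Complementary analysis regarding the assumptions and the probing method

### 6.1 The width condition cannot be removed

Take a regular cell with non-constant $r$. By (R3), $r>0$ everywhere. Let $\chi\ne0$ be real, even and smooth, with support in a disc of diameter $\delta$. Consider the following two modifications.

- Add one weight with Fourier transform $\varepsilon F\hat\chi$. Then $\tilde w\le2w+\delta$ and $\tilde P=P+\varepsilon^2V$, where $V=F^2\hat\chi^2e^{-Q}$.
- For a simple cell, multiply $\hat\mu_1$ by $1+i\varepsilon\xi_1F\hat\chi$. The new cell is simple, with $\tilde w\le3w+\delta$ and $\tilde P=P+\varepsilon^2V$, where $V=P\,\xi_1^2F^2\hat\chi^2$.

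In both cases, $V$ is bounded and non-negative on $\mathbb R^2$.

The function $\psi=r(\theta)^2-P(\omega e_\theta)$ is non-negative, and it is bounded away from zero for large $|\omega|$. On bounded sets, Taylor's formula and $\psi\ge0$ give $(\partial_\omega\psi)^2\le C\psi$, and hence $F^2\le C'\psi$. So $V\le C''\psi$ everywhere.

For small $\varepsilon$, the new cell therefore has exactly the same curve and the same optimal frequencies, although $\tilde P\neq P$. In particular, it is not a rescaling of the old cell. Thus, the factor $2$ in Theorem 2 is optimal. If both cells are required to be simple, the optimal factor lies between $2$ and $3$.

### 6.2 Probing without adaptation of the frequency

Suppose that only fixed frequencies $\omega_1,\dots,\omega_n$ are used. For any real $\varphi\in C_c^\infty(\operatorname{int}K)$, we can add $\prod_j(\nabla^2+\omega_j^2)\varphi$ to a weight. This changes no response, at any orientation or phase, and it keeps the support within $K$.

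Every cell then has an infinite-dimensional family of indistinguishable alternatives of the same size. The adaptation of the frequency in Lindeberg's probing method is therefore essential for Theorem 2.

### 6.3 Noisy measurements

Draw a cell at random as in Theorem 1. Suppose that we observe $\theta_i$ and $r(\theta_i)+\epsilon_i$, where the orientations $\theta_i$ are uniform on $[0,\pi)$ and the errors $\epsilon_i$ are centred Gaussian with a fixed variance, all independently.

**Corollary.** *Almost surely on the event that $r$ is not constant, the posterior mean of $P(\xi)$ converges to its true value, for any fixed $\xi\in\mathbb R^2$.*

*Proof.* We use the argument of Doob (1949). By the law of large numbers, the infinite data sequence determines $r$ almost surely.

Two regular cells with the same $K$ and the same non-constant $r$ have the same $P$. Indeed, Theorem 2 applies, and the identity $\tilde L=L$ in Section 4.6 excludes a change of size. Up to a null set, the perturbations that give such cells form an increasing union of compact sets. On each of them, $r$ and $P(\xi)$ depend continuously on the perturbation, so $P(\xi)$ is a continuous function of $r$.

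On the event in question, $P(\xi)$ is thus almost surely a measurable function of the data. It is integrable, and the martingale convergence theorem applies. ∎

## 7 Summary and discussion

We have shown that the frequency-adapted orientation selectivity curve, when it is not constant, distinguishes the shapes of all regular simple cells and the energy spectra of all regular complex cells. This holds even if the exponent of a power-law output non-linearity is unknown. For a regular cell, the curve also determines the elongation of the underlying Gaussian kernel among all cells. Inferring shape from orientation selectivity therefore does not in principle require a parametric model.

There are four limitations.

- The proof uses analytic continuation and gives no error bound. The corollary gives consistency without a rate, and we expect fine details of the field to be very sensitive to noise.
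- The results concern the curve itself, and not summaries such as its bandwidth or its resultant.
- Exactly symmetric or exactly balanced fields have probability zero in Theorem 1. They are allowed as the second cell in Theorem 2, and Section 5 covers the standard examples.
- The models are feed-forward, and their output non-linearity is a power law.

Natural next questions are quantitative stability, general monotone output non-linearities, and whether the optimal width factor for simple cells is $3$.

## A Appendix

### A.1 Proof of Lemma 1

**Step I: The curve.** The set $\{F=0,\ \nabla F=0\}$ is compact and analytic, and hence finite.

Suppose that $\Gamma$ is contained in an algebraic curve. By Hadamard's theorem, $F$ is then a polynomial times the exponential of an affine function. The product of the values of $|F|+|\nabla F|$ at $\xi$ and $-\xi$ is therefore $\lesssim1$. This contradicts $h_L(\xi)+h_L(-\xi)\ge c|\operatorname{Im}\xi|$. So no non-zero polynomial vanishes on $\Gamma$.

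**Step II: A smooth extension.** Assume first that $f$ extends holomorphically to a neighbourhood in $\mathbb C^2$ of each singular point of $\Gamma$.

The second derivatives of $F$ are $\lesssim e^{h_L}$. By the implicit function theorem, each distant point of $\Gamma$ is the centre of a bidisc of radius $\gtrsim1$ in which $\Gamma$ is a graph over its tangent. There, we extend $f$ to be constant in the normal direction.

Put $\rho(\xi)=c(1+|\xi|)^{-M}$, with $c$ small and $M$ large. Every ball $B(\xi,3\rho(\xi))$ then carries a holomorphic extension of $f$ of modulus $\lesssim1$, which we take to be zero if the ball misses $\Gamma$. Choose a locally finite cover by balls $B_i=B(\xi_i,\rho(\xi_i))$ with bounded overlap. Let $f_i$ be the extensions, and let $\chi_i$ be a subordinate partition of unity with $|\nabla\chi_i|\lesssim1$.

We claim that the holomorphic functions $(f_i-f_j)/F$ are $\lesssim e^{-h_L}$ on $B_i\cap B_j$, uniformly in $i$ and $j$. It suffices to consider distant points $\xi$. Divide $F$ by the constant $e^{h_L(\xi)}$. Let $2m\gtrsim1$ be a lower bound for $|F|+|\nabla F|$ at $\xi$, and let $H\lesssim1$ bound the Hessian within unit distance of $\xi$. Put $\tau=\min(\rho(\xi),m/4H)$.

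If $|F(\xi)|\ge m\tau/4$, the claim holds at $\xi$. Otherwise $|\nabla F(\xi)|\ge m$, and Taylor's formula gives $|F|\ge m\tau/2$ on the circle of radius $\tau$ around $\xi$ in the complex direction $\overline{\nabla F(\xi)}$. The claim then follows from the maximum principle.

The function $f^\sharp=\sum_i\chi_if_i$ extends $f$ and has modulus $\lesssim1$. On $B_j$,

$$\bar\partial f^\sharp=\sum_i(f_i-f_j)\,\bar\partial\chi_i=F\alpha ,$$

where $\alpha$ is a globally defined, smooth, $\bar\partial$-closed form with $|\alpha|\lesssim e^{-h_L}$.

**Step III: A decaying solution of $\bar\partial u=\alpha$.** We use Theorem 4.4.2 in Hörmander (1990). It states that, if $\varphi$ is plurisubharmonic on $\mathbb C^2$, $\bar\partial\alpha=0$ and $\int|\alpha|^2e^{-\varphi}<\infty$, then $\bar\partial u=\alpha$ has a solution with $\int|u|^2e^{-\varphi}(1+|\xi|^2)^{-2}<\infty$.

For each $x\in L$, apply it with $\varphi=-2x\cdot\operatorname{Im}\xi+N\log(1+|\xi|^2)$ and $N$ large. On unit balls $B$ centred at $\xi$, we have the interior estimate $|u(\xi)|\le C(\|u\|_{L^2(B)}+\sup_B|\bar\partial u|)$. We thus obtain solutions $u_x$ with

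$$|u_x|\lesssim e^{-x\cdot\operatorname{Im}\xi}.$$

For $x\ne y$, the difference $u_x-u_y$ is entire. By the Paley–Wiener–Schwartz theorem, it is the Fourier transform of a distribution $d_{xy}$ supported on the segment $[-x,-y]$. Choose $z\in L$ not collinear with $x$ and $y$. The identity $d_{xy}=d_{xz}+d_{zy}$ shows that $d_{xy}$ is supported in $\{-x,-y\}$.

Let $d_x$ be the part of $d_{xy}$ at $-x$. It does not depend on $y$, since $d_{xy}-d_{xy'}=d_{y'y}$ vanishes near $-x$. By antisymmetry, $d_{xy}=d_x-d_y$. Hence

$$u=u_x-\hat d_x$$

does not depend on $x$. It solves $\bar\partial u=\alpha$, and $|u|\lesssim e^{-x\cdot\operatorname{Im}\xi}$ for each $x\in L$. Consequently, $|u|\lesssim e^{-h_{L_0}}$ for every convex polygon $L_0\subset L$.

The function $A=f^\sharp-Fu$ is entire and equals $f$ on $\Gamma$. Approximating $L$ by polygons gives $|A|\lesssim e^{\epsilon|\operatorname{Im}\xi|}$ for every $\epsilon>0$. So $A$ is the Fourier transform of a distribution supported at the origin, and hence a polynomial.

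**Step IV: Singular points and connectedness.** A general $f$ is bounded near the singular points. At a singular point of a reduced curve, the conductor contains a power of the maximal ideal. So $Bf$ extends holomorphically near these points for every polynomial $B$ that vanishes at them to sufficiently high order.

Take two such non-zero polynomials, $B_1(\xi_1)$ and $B_2(\xi_2)$. By Step III, $B_1f=A_1$ and $B_2f=A_2$ for polynomials $A_1$ and $A_2$. By Step I, $A_1B_2=A_2B_1$ identically. Since $B_1$ and $B_2$ are coprime, $B_1$ divides $A_1$, and $f$ is a polynomial.

Finally, the indicator function of a component of $\Gamma^*$ is the restriction of a polynomial $A$, and $A(A-1)=0$ on $\Gamma$. By Step I, $A$ is constant. Hence $\Gamma^*$ is connected. ∎

### A.2 Proof of Lemma 2

Let $v$ be a bounded holomorphic function on $U$. For a function $\psi$ on $\mathbb C$, write

$$S_\psi(\zeta)=\sum_{(\zeta,z)\in\mathcal C}\psi\big(v(\zeta)\,z^{-k}\big).$$

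Suppose that $\psi$ is continuous and subharmonic, and vanishes near $0$. Then only bounded $z$ contribute, and locally the sum runs over a finite branched covering. So $S_\psi$ is continuous, and it is subharmonic away from the branch points. It is therefore subharmonic in $U$.

For $\delta>0$, the function $\psi_\delta(s)=\operatorname{Re}s+\delta|s|^{3/4}$ is subharmonic, and it is positive on some punctured disc $0<|s|\le\rho$. For $0<\epsilon<\min_{|s|=\rho}\psi_\delta$, put

$$\psi_{\delta,\epsilon}=\begin{cases}\max(\psi_\delta-\epsilon,0), & |s|\le\rho,\\ \psi_\delta-\epsilon, & |s|>\rho.\end{cases}$$

This function is subharmonic and vanishes near $0$. Moreover,

$$0\le\psi_\delta-\psi_{\delta,\epsilon}\le\min(\epsilon,\,C|s|^{3/4}).$$

Since $3k/4>1$, the counting hypothesis shows that the sums $\sum|z|^{-3k/4}$ are uniformly bounded and have uniformly small tails. Letting first $\epsilon\to0$ and then $\delta\to0$, we find that $\operatorname{Re}(vp)$ is a uniform limit of subharmonic functions, where $p=\sum z^{-k}$.

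Applying this to $\pm v$ and $\pm iv$ shows that $vp$ is harmonic. With $v=1$ and $v=e^\zeta$, we obtain $0=\partial\bar\partial(e^\zeta p)=e^\zeta\,\bar\partial p$. ∎

### A.3 Proof of Theorem 1

Let $X=(X_1,\dots,X_J)$ be the perturbation. We work in the cone $|\xi_2|\le2|\xi_1|$, for $|\xi|\ge1$, and prove the estimates for $|\xi_2|\le|\xi_1|$. The remaining points are treated by exchanging the coordinates.

**Step I: Normalized derivatives.** Put $a_j(\xi)=\hat T_j(\xi)$ and $b_j(\xi)=\hat T_j(-\xi)$, so that $P=\sum_ja_jb_j$. Let $Y(\xi)\in\mathbb C^n$ be the vector with entries

$$e^{Q/2-h_K(\xi)}E^lD^ma_j,\qquad e^{Q/2-h_K(-\xi)}E^lD^mb_j,\qquad l+m\le3 .$$

Both $|Y|$ and the local Lipschitz constant of $Y$ are $\lesssim1+\|X\|$. In the cone, $Y$ is obtained from the quantities $e^{-h_K(\pm\xi)}(\partial^\alpha\hat\mu_j)(\pm\xi)$, for $|\alpha|\le3$, by an invertible linear map. This map and its inverse have norms $\lesssim1$.

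Because the weights are real, we treat three sets $M$ separately:

$$\mathbb R^2,\qquad i\mathbb R^2,\qquad M_N=\{\xi:\ |\operatorname{Re}\xi|\ge|\xi|^{-N},\ |\operatorname{Im}\xi|\ge|\xi|^{-N}\}.$$

On the first set, the $b$-entries are the conjugates of the $a$-entries. On the second, all entries are real. In each of these two cases, $Y$ takes its values in a real form $V$ of $\mathbb C^n$. In the third case, we put $V=\mathbb C^n$.

**Step II: For $\xi\in M$, the Gaussian vector $Y(\xi)$ has a density $\lesssim1$ on $V$.** Let $y\in V$ be a unit vector. We construct real weights $\varphi_j\in C_c^\infty(\operatorname{int}K)$, with $\|\varphi_j\|_{C^k}\lesssim1$, whose vector of normalized derivatives at $\xi$ is $y$.

The distinct points $\zeta$ among $\pm\xi$ and $\pm\bar\xi$ have mutual distances $\gtrsim1$. The vector $y$, together with the symmetry $\hat\varphi(-\bar\zeta)=\overline{\hat\varphi(\zeta)}$, prescribes the derivatives of $\hat\varphi_j$ up to order $3$ at each of them. These prescriptions are consistent because $y\in V$, and their sizes are $\lesssim e^{h_K(\zeta)}$.

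Shrink a fixed interior disc of $K$ by the factor $1/|\zeta|$ towards a point where $x\cdot\operatorname{Im}\zeta$ is maximal. On the resulting disc, $x\cdot\operatorname{Im}\zeta\ge h_K(\zeta)-C$. Let $\chi\ge0$ be a correspondingly shrunken bump function, and put $\beta=\chi\,e^{ix\cdot\operatorname{Re}\zeta}$. Then $|\hat\beta(\zeta)|\gtrsim e^{h_K(\zeta)}$, and each fixed derivative of $\beta$ is $\lesssim1$.

By Hermite interpolation, we can multiply $\hat\beta$ by a polynomial of bounded degree, with coefficients $\lesssim1$, so that the product has the prescribed derivatives at $\zeta$ and vanishes to fourth order at the other points. Add these products over $\zeta$, invert the Fourier transform and take the real part. This gives $\varphi_j$.

The real inner product $\langle y,Y(\xi)\rangle$ has the form $\text{const}+\sum_j\int X_j\psi_j$, and by construction $\sum_j\int\varphi_j\psi_j=1$. By (1) and independence, its variance is $\gtrsim1$, uniformly in $y$. The bound on the density follows.

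**Step III: Avoiding algebraic sets.** Let $\Phi$ be a homogeneous polynomial map on $\mathbb C^n$, with zero set $S$. We claim the following.

- If $S$ has complex codimension at least $3$, then almost surely $|\Phi(Y(\xi))|\gtrsim1$ for all large $\xi$.
- If $S$ has complex codimension at least $2$, then the same holds on any fixed non-real line.

In the first case, $S\cap V$ has real codimension at least $3$ in a real form, and at least $6$ in $\mathbb C^n$. For each of the three sets $M$, this exceeds the real dimension $d$ of $M$.

The $\epsilon$-neighbourhood of a fixed real algebraic set of codimension $c$ in $V$ has volume $O(\epsilon^c\varrho^{\dim V-c})$ within a ball of radius $\varrho\ge\epsilon$ (Wongkew 1993). Consider the shell $R\le|\xi|\le2R$ and the event $\|X\|\le R$, for large $R$. By Step II, for each $\xi\in M$ in the shell and each $\epsilon\le1$, the probability that this event occurs and that $\operatorname{dist}(Y(\xi),S\cap V)\le2\epsilon$ is at most $R^{A_1}\epsilon^{d+1}$. Here and below, the $A_i$ are constants.

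By the Lipschitz bound, a net of at most $R^{A_2}\epsilon^{-d}$ points approximates every value of $Y$ on this part of $M$ to within $\epsilon$. The probability that $\|X\|\le R$ and that the distance is at most $\epsilon$ somewhere in the shell is therefore at most $R^{A_1+A_2}\epsilon$.

Take $\epsilon=R^{-A_1-A_2-1}$, and let $R$ run through the powers of two. By the Borel–Cantelli lemma, almost surely $\operatorname{dist}(Y(\xi),S\cap V)\gtrsim1$ for all large $\xi\in M$. The inequality of Łojasiewicz (1959) states that $|\Phi(y)|\ge c\operatorname{dist}(y,S\cap V)^{A_3}$ on the unit ball of $V$. By homogeneity, $|\Phi(Y(\xi))|\gtrsim1$ for large $\xi\in M$.

Apply this first to $\mathbb R^2$ and $i\mathbb R^2$. By the Lipschitz bound, the estimates there extend to all large $\xi\notin M_N$, provided that $N$ is large enough. Applying it to $M_N$ completes the first claim.

A non-real line has real dimension $2$, and lies in $M_1$ outside a bounded set. In the second case, $S$ has real codimension at least $4$, so the same argument proves the second claim.

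**Step IV: The estimates in (R1)–(R4).** By Leibniz' rule, the derivatives of $P$, multiplied by $e^{Q-h_L}$, are bilinear in the $a$-entries and the $b$-entries of $Y$. Where some $a_j\ne0$, any list of distinct derivatives $E^lD^mP$ defines a submersion. Indeed, its Jacobian with respect to the corresponding entries $E^lD^mb_j$ is triangular, with diagonal $a_j$. The same holds where some $b_j\ne0$.

Apply Step III to the maps

$$(a_1,\,Ea_1,\,Da_1),\qquad (EP,\,E^2P,\,DEP),\qquad (EP,\,E^2P,\,E^3P).$$

The zero set of the first has codimension $3$. So do those of the other two, wherever some $a_j$ or $b_j$ is non-zero. The locus where all $a_j$ and $b_j$ vanish has codimension at least $2$. On it, $E^2P=2\sum_jEa_j\,Eb_j=0$ is one further non-trivial equation. Since $EP=Fe^{-Q}$, we obtain (R1), (R2) and (R3).

The zero set of $(P,EP)$ has codimension at least $2$. On a fixed non-real line, we thus almost surely have $|q|+|F|\gtrsim e^{h_L}$ for large $\xi$.

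**Step V: The remaining part of (R4).** Fix a non-real line, and let $\xi$ and $\xi'\ne\pm\xi$ be non-zero points on it. The eight points $\pm\xi,\pm\xi',\pm\bar\xi,\pm\bar\xi'$ are distinct. The interpolation in Step II shows that $(Y(\xi),Y(\xi'))$ has a bounded density on $\mathbb C^{2n}$, locally uniformly in $(\xi,\xi')$.

The equations $P(\xi)=EP(\xi)=0$ have real codimension at least $4$, while $\xi$ has two real parameters. By the submersion property in Step IV, the equations

$$EP(\xi)=EP(\xi')=0,\qquad P(\xi)\,DP(\xi')=P(\xi')\,DP(\xi)$$

have real codimension at least $6$. If all $a_j$ and $b_j$ vanish at one of the two points, the equation $EP=0$ at the other point supplies the third complex condition. The pair $(\xi,\xi')$ has four real parameters.

Apply the net argument of Step III on compact sets of parameters, and let $\epsilon\to0$. Almost surely, neither system has a solution. Together with Step IV, this shows that the fixed line satisfies (R4) almost surely. By Fubini's theorem, almost surely almost every line does. ∎
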